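# Orthogonal Series Estimation with Validation Data When a Covariate with a Monotone Effect Has No Surrogate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nonparametric regression on $d\ge2$ covariates when the primary sample contains the response and a surrogate for only $d-1$ of them, and the validation sample contains no responses. The usual integral equation then fails to determine the regression function. We assume that the covariates have a smooth positive density on a cube, and that the regression function is smooth with positive slope in the unmeasured covariate. The regression error is independent of covariates and surrogate, and its law is unknown. If the surrogate is nondifferential and complete for the other covariates, we prove identification under an explicit open and dense condition. With two unmeasured covariates, identification always fails.

We then find the minimax rate under a quantitative form of that condition. Suppose the regression function has $s>d$ bounded derivatives, and the unknown measurement mechanism is ill-posed of degree $a$ and depends at most weakly on the unmeasured covariate. Suppose also that the characteristic function of the error is bounded below by a multiple of $(1+|t|)^{-b}$, with $b>1/2$. For sufficiently large class bounds, the minimax squared error with $N$ primary and $n$ validation observations has order

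$$
N^{-2s/(2s+2a+2b+d-2)}+n^{-2s/(2s+2a+d-1)}.
$$

It is attained by an orthogonal series estimator that uses neither $a$ nor $b$, and it does not improve if the error law is known.

## Keywords

Blind Deconvolution, Measurement Errors, Minimax Rates, Orthogonal Series, Unmeasured Covariates, Validation Data

## 1. Introduction

Consider the regression model

$$
Y=g(X)+\varepsilon, \tag{1}
$$

with a scalar response $Y$, a $d$-dimensional covariate $X$ and an unknown function $g$. The primary data $\{(Y_i,W_i)\}_{i=1}^N$ contain a surrogate $W$ in place of $X$. An independent validation sample $\{(X_j,W_j)\}_{j=N+1}^{N+n}$ from the same population links the two, but it has no responses. No equation relating $W$ to $X$ is specified.

Yin [1] and Du, Zou and Wang [2] estimated $g$ in this design for scalar $X$. The method of [1] uses $E(\varepsilon\mid W)=0$ to obtain a Fredholm equation

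$$
Tg=m, \tag{2}
$$

and estimates both sides by orthogonal series. That paper closes by raising the case of vector $X$, with a surrogate of matching dimension. Equations of the form (2) also govern instrumental regression and inverse problems with a noisy operator, whose minimax theory is well developed [3]-[6]. They determine $g$ only modulo the null space of $T$.

This is a serious limitation, because a main study often records nothing about some covariate. Write $X=(Z,U)$ and suppose that $W$ measures only $Z$. Then (2) determines at most $E[g(X)\mid Z]$. Even when $W=Z$, only bounds on $g$ are available without further assumptions [7].

In the standard example behind the moment condition of [1], however, $\varepsilon$ is independent of $(X,W)$. One then has a whole family of equations,

$$
E(e^{itY}\mid W)=\nu(t)\,E(e^{itg(X)}\mid W),\qquad t\in\mathbb R, \tag{3}
$$

where $\nu$ is the unknown characteristic function of $\varepsilon$. We show that these equations recover one missing dimension and no more. Throughout, $X$ has a smooth positive density on a cube, and $g$ is smooth with positive slope in $U$.

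- If $W$ is nondifferential and complete for $Z$, then an explicit open dense set of functions $g$ is identified for every error law. If two covariates are unmeasured, no $g$ is identified (Theorem 3.1).
- We determine the minimax rate in both sample sizes, with no logarithmic gap (Theorems 3.2 and 3.3). This needs more than $d$ derivatives, a quantitative identification condition and an ordinary smooth error. It also needs a mildly ill-posed mechanism that depends at most weakly on $U$.

Several ingredients have precedents. Matzkin [8] identified a function that is monotone in a scalar unobservable from conditional quantiles, and Schennach [9] estimated conditional quantiles with mismeasured covariates. Neither removes an additional error from the response. Unlinked monotone regression [10]-[12] is the case with no $Z$, and there the error law is known or separately estimated. Hausman, Liu, Luo and Palmer [13] allow an unknown error law when $W=Z$ and $g$ is linear in $z$. Schennach and Hu [14] exploit independence of the regression error under classical measurement error.

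Our condition (C2) below excludes common zeros of certain Fourier transforms. Such a condition is familiar in blind channel identification [15]. The closest work is that of Gassiat, Le Corff and Lehéricy [16], from whom we take its use together with Hadamard's theorem. Their rates, which hold over very large classes of error laws, are logarithmic.

Our main new step is a Lipschitz stability inequality for (3) that holds uniformly in $\nu$. We derive it from the corona theorem [17] [18]. Bézout identities have been used before for deconvolution with known kernels [19]. We know of no earlier polynomial rate for the present nonparametric model with an unknown error law, even when $W=Z$.

Section 2 describes the model and the estimator, and Section 3 states the results. Section 4 gives examples and Section 5 discusses limitations. All proofs are in the Appendix.

## 2. Model and Series Estimation

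### 2.1. Model

Let $q=d-1\ge1$ and $\mathcal Z=[0,1]^q$. The covariate $X=(Z,U)$ has density $f$ on $\mathcal X=\mathcal Z\times[0,1]$, and $W$ takes values in $\mathbb R^q$. We write $\|\cdot\|$ for $L_2$ and $\ell_2$ norms. Call a function $h$ *regular* if $h\in C^2(\mathcal X)$ and $\partial_uh>0$ on $\mathcal X$.

We use the trigonometric system $\phi_l(w)=e^{2\pi i\,l\cdot w}$, $l\in\mathbb Z^q$, and identify a function on $\mathcal Z$ with its sequence of Fourier coefficients. For a sequence $c$, put

$$
\|c\|_a^2=\sum_l(1+|l|^2)^a|c_l|^2 .
$$

The projection $\Pi_M$ keeps the coordinates with $|l|_\infty\le M$. Define

$$
(T\varphi)_l=E\big[\varphi(X)\overline{\phi_l(W)}\big],\qquad m_l(t)=E\big[e^{itY}\overline{\phi_l(W)}\big].
$$

Equation (3) gives

$$
m(t)=\nu(t)\,Te^{itg}. \tag{4}
$$

So the sequences $m(t)$ and $Te^{itg}$ are parallel for every $t$, a statement that does not involve the error law.

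### 2.2. Orthogonal Series Estimation

The two samples provide the estimates

$$
\hat m_l(t)=\frac1N\sum_{k=1}^Ne^{itY_k}\overline{\phi_l(W_k)},\qquad
(\hat T\varphi)_l=\frac1n\sum_{j=N+1}^{N+n}\varphi(X_j)\overline{\phi_l(W_j)} .
$$

For a candidate $h$, we measure the failure of (4) by

$$
Q_M(t,h)=M^{-q}\inf_{\lambda\in\mathbb C}\frac{\|\Pi_M(\hat m(t)-\lambda\hat Te^{ith})\|^2}{N^{-1}+|\lambda|^2n^{-1}}. \tag{5}
$$

The infimum is the smaller eigenvalue of the Gram matrix of $\sqrt N\,\Pi_M\hat m(t)$ and $\sqrt n\,\Pi_M\hat Te^{ith}$, in the spirit of Anderson and Rubin [20]. Let

$$
Q(h)=\max_{H,M}\frac1{2H}\int_{-H}^HQ_M(t,h)\,dt+(N\wedge n)\Big(\bar Y-\frac1n\sum_jh(X_j)\Big)^2, \tag{6}
$$

where the maximum is over powers of two with $1\le H\le M\le N\wedge n$.

Fix an integer $s>d$ and a number $L\ge1$. Let $\mathcal G$ be the set of functions $h$ on $\mathcal X$ whose weak derivatives of orders $0,\dots,s$ are bounded by $L$ and which satisfy $\partial_uh\ge1/L$. This set is compact in $C^2$, and $Q$ is continuous on it. Our estimator is any measurable choice of

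$$
\hat g\in\arg\min_{h\in\mathcal G}Q(h). \tag{7}
$$

It uses $s$ and $L$, but no truncation point or regularization parameter has to be chosen.

## 3. Theoretical Properties

We begin with identification.

**Assumption 1.** 1) The density $f$ is positive and belongs to $C^2(\mathcal X)$; 2) $g$ is regular; 3) $\varepsilon$ has mean zero and is independent of $(X,W)$.

**Assumption 2.** 1) $W$ and $U$ are independent given $Z$; 2) if $\varphi$ is bounded and $E[\varphi(Z)\mid W]=0$, then $\varphi(Z)=0$ almost surely.

Given the laws of $(X,W)$ and $\varepsilon$, we call $g$ *identified* if no other regular function, combined with any independent error of mean zero, produces the same law of $(Y,W)$.

For regular $g$, put $p_g=f/\partial_ug$ and

$$
\alpha_g(z)=g(z,0),\quad \beta_g(z)=g(z,1),\quad R_g=\beta_g-\alpha_g,\quad r_g(z)=\frac{p_g(z,0)}{p_g(z,1)}.
$$

For complex $t$, let

$$
\Phi_g(z,t)=\int_0^1e^{itg(z,u)}f(z,u)\,du ,
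$$

and write $\Phi_g(t)$ for the element $\Phi_g(\cdot,t)$ of $L_2(\mathcal Z)$. We use two conditions.

**(C1)** The functions $R_g$ and $r_g$ are not both constant.

**(C2)** There is no $t\in\mathbb C$ such that $\Phi_g(z,t)=0$ for all $z$.

Condition (C1) holds if the total effect of $U$ varies with $z$. It also holds for additive $g$ if $f(z,0)/f(z,1)$ varies with $z$. Thus either effect modification or confounding can supply it.

To quantify the conditions, let $\mathbb C_+$ and $\mathbb C_-$ be the closed upper and lower half-planes. Set $\Phi_g^+=e^{-it\alpha_g}\Phi_g$, $\Phi_g^-=e^{-it\beta_g}\Phi_g$, and

$$
\Delta(g,f)=\min_\pm\ \inf_{t\in\mathbb C_\pm}(1+|t|)\,\|\Phi_g^\pm(t)\| .
$$

**Proposition 3.1.** *Suppose Assumption 1 holds. Then $\Delta(g,f)>0$ if and only if (C1) and (C2) hold. For each $f$, the functions with this property are open and dense among the regular functions in the $C^2$ topology.*

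**Theorem 3.1.** *Suppose Assumption 1 holds.*

1. *Under Assumption 2, (C1) and (C2), the function $g$ is identified, whatever the law of $\varepsilon$.*
2. *Under Assumption 2, if (C2) fails, there is a bounded error for which $g$ is not identified.*
3. *If $W$ and $X$ are independent given $(Z_1,\dots,Z_{q-1})$, so that two covariates are unmeasured, then $g$ is not identified, even when the error law is known.*

For rates of convergence we replace Assumption 2 by quantitative conditions. The measurement mechanism is described by the operators

$$
(K_u\varphi)_l=\int_{\mathcal Z}\varphi(z)\,E\big[\overline{\phi_l(W)}\mid X=(z,u)\big]\,dz,\qquad K=K_1 .
$$

**Assumption 3.** We have $g\in\mathcal G$, $\|f\|_{C^2}\le L$, $f\ge1/L$, $\Delta(g,f)\ge1/L$ and $E\varepsilon^2\le L$.

**Assumption 4.** For some $a\ge0$ and $\rho\ge0$, and all $\varphi\in L_2(\mathcal Z)$:

1. $L^{-1}\|\varphi\|\le\|K\varphi\|_a\le L\|\varphi\|$ and $\|K\varphi\|_{a+1/4}\le L\|\varphi\|_{1/4}$;
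2. $\|(K_u-K_{u'})\varphi\|_a\le\rho\,|u-u'|\,\|\varphi\|$ for all $u,u'\in[0,1]$.

Part 1 is a mapping condition of the kind used in [5]. It says that $W$ measures $Z$ with degree of ill-posedness $a$. Part 2 lets the measurement error depend on $U$, and $\rho=0$ is the nondifferential case.

**Theorem 3.2.** *There are $\rho_0>0$ and $C<\infty$, depending only on $(q,s,a,L)$, such that under Assumptions 1, 3 and 4 with $\rho\le\rho_0$,*

$$
E\|\hat g-g\|^2\le C\inf_M\Big\{M^{-2s}+M^{2a+q}\Big(\frac{V(M)}N+\frac1n\Big)\Big\},\qquad
V(M)=\sum_{H\le M}\frac1H\max_{|t|\le H}|\nu(t)|^{-2}. \tag{8}
$$

*Here $H$ and $M$ range over $1,2,4,\dots$, and $V(M)=\infty$ is allowed.*

The three terms in (8) come from unresolved frequencies, the primary sample and the validation sample, respectively. The bound is sharp for ordinary smooth errors.

**Assumption 5.** For some $b>1/2$, we have $|\nu(t)|\ge L^{-1}(1+|t|)^{-b}$ for all real $t$.

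**Theorem 3.3.** *Fix $q\ge1$, an integer $s>q+1$, $a\ge0$ and $b>1/2$. Let $L$ be large enough in terms of these, and let $0\le\rho\le\rho_0$. Let $\mathcal P$ be the set of models satisfying Assumptions 1, 3, 4 and 5. Then, uniformly in $N,n\ge1$,*

$$
\inf_{\check g}\sup_{\mathcal P}E\|\check g-g\|^2\ \asymp\ N^{-\frac{2s}{2s+2a+2b+q-1}}+n^{-\frac{2s}{2s+2a+q}}, \tag{9}
$$

*where the infimum is over all estimators. The estimator (7) attains this rate. The lower bound holds for one fixed, known error law. Its first term persists when the law of $(X,W)$ is also known.*

The first term of (9) has the form of the usual rate for a $d$-dimensional inverse problem of degree $a+b-1$. The second involves only $d-1$ dimensions. The validation sample ceases to limit the rate exactly when

$$
n\gtrsim N^{(2s+2a+q)/(2s+2a+2b+q-1)},
$$

and this threshold is a vanishing fraction of $N$.

A special case is a nonparametric version of the model in [13]. If $U$ is uniform and independent of $Z$, then $g(z,\cdot)$ is the conditional quantile function of a response that is observed with additive error.

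**Corollary 3.1.** *In Theorem 3.3, take $a=0$ and restrict $\mathcal P$ to models in which $W=Z$ and $U$ is uniform and independent of $Z$. With $N\ge2$ primary observations and no validation data, the minimax risk has order $N^{-2s/(2s+2b+q-1)}$.*

## 4. Examples

**Effect modification.** Let $U$ be independent of $Z$, and let $g(z,u)=g_1(z)+g_2(z)k(u)$, with $k'>0$ and $g_2$ positive and nonconstant. Then $R_g$ is nonconstant. Up to a nonvanishing factor, $\Phi_g(z,t)$ equals $\chi(tg_2(z))$, where $\chi$ is the characteristic function of $k(U)$. The zeros of $\chi$ are isolated and $\chi(0)=1$, so (C2) holds.

**Confounding.** Let $g(z,u)=g_1(z)+\gamma u$ with $\gamma>0$. Take a nondegenerate normal density under which $U$ and $Z$ are correlated, and let $f$ be its truncation to $\mathcal X$. Then $f=f_1(z)f_2(u)e^{u\,c\cdot z}$ with $c\ne0$, so $r_g$ is nonconstant. Up to a nonvanishing factor, $\Phi_g(z,t)=\chi(\gamma t-i\,c\cdot z)$ for a nonzero entire function $\chi$. Again (C2) holds.

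**Neither.** If $g(z,u)=g_1(z)+k(u)$ and $U$ is independent of $Z$, then (C1) fails. Here $k(U)$ acts as a second independent regression error.

**Measurement mechanisms.** Assumption 4 holds with $a=\rho=0$ when $W=Z$. Now suppose $|E\phi_l(\delta)|\asymp(1+|l|)^{-a}$.

- For the classical model $W=Z+\delta$, with $\delta$ independent of $X$, the operator $K$ is diagonal. The assumption holds with $\rho=0$.
- For the Berkson model $Z=W+\delta\bmod1$, suppose that $W$ has a smooth positive periodic density and that Assumption 2(1) holds. Then $K$ is a convolution composed with two smooth positive multipliers, and the assumption again holds with $\rho=0$.
- Let $W=Z+\sigma(U)\delta$, where $1/2\le\sigma\le2$ and $\delta$ is independent of $X$ with $Ee^{2\pi i\xi\cdot\delta}=(1+|\xi|^2)^{-a/2}$. The assumption holds with $\rho$ of order $\sup|\sigma'|$.

The estimator is the same in all these cases.

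## 5. Discussion

Under the stated conditions, independence of the regression error lets the response take the place of one surrogate. Not knowing the error law then costs nothing in the rate.

The direction of monotonicity must be known, since under Assumption 2 reversing the conditional ranks of $U$ gives an equivalent decreasing function. Our proofs use the jumps of $f$ at $u=0$ and $u=1$, and they do not cover densities that vanish there. The threshold $\rho_0$ comes partly from a compactness argument and is not explicit.

For normal regression errors, (8) gives only $(\log N)^{-s}+n^{-2s/(2s+2a+q)}$, which we do not claim to be sharp. Finally, (7) is a nonconvex problem, and we have not studied its computation or its finite-sample behaviour.

## Appendix

For a function $v(z,y)$, write $\tilde v(t)=\int e^{ity}v(\cdot,y)\,dy$. Let $\mu(dt)=dt/(1+t^2)$, and let $\operatorname{dist}(x,x')$ be the distance from a vector $x$ to the complex line $\mathbb Cx'$. Define

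$$
A_g(z,y)=\int_0^1\mathbf 1\{g(z,u)\le y\}f(z,u)\,du,\qquad
\Omega_g=\{(z,y):\alpha_g(z)\le y\le\beta_g(z)\}.
$$

The derivative $A_g'=\partial_yA_g$ is the density of $(Z,g(X))$. It is supported on $\Omega_g$, and its Fourier transform in $y$ is $\Phi_g$.

### Proofs of Proposition 3.1 and Theorem 3.1

The first two lemmas require only that $f$ be positive and $C^1$.

**Lemma A.1.** *Let $g$ be regular.*

1. *We have $|\Phi_g^\pm(z,t)|\le C/(1+|t|)$ on $\mathbb C_\pm$.*
2. *Under (C1), there are $c,t_*>0$ such that every $h$ in a $C^2$-neighbourhood of $g$ satisfies $|t|\,\|\Phi_h^\pm(t)\|\ge c$ for $t\in\mathbb C_\pm$ with $|t|\ge t_*$.*
3. *We have $\Delta(g,f)>0$ if and only if (C1) and (C2) hold. In that case $\Delta(\cdot,f)$ is bounded away from zero near $g$.*

**Proof.** Integration by parts gives

$$
it\,\Phi_g(z,t)=p_g(z,1)e^{it\beta_g}-p_g(z,0)e^{it\alpha_g}-\int_0^1e^{itg}\,\partial_up_g\,du,
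$$

which proves part 1. Approximate $\partial_up_g$ uniformly by a $C^1$ function and integrate by parts again. As $|t|\to\infty$ in the relevant half-plane, this yields

$$
it\,\Phi_g^+=p_g(z,1)\{e^{itR_g}-r_g\}+o(1),\qquad
it\,\Phi_g^-=p_g(z,0)\{r_g^{-1}-e^{-itR_g}\}+o(1). \tag{10}
$$

The remainders are uniform in $z$ and along any sequence $g_k\to g$ in $C^2$.

Suppose part 2 fails in $\mathbb C_+$; the other half-plane is treated in the same way. Then there are $g_k\to g$ and $t_k=\xi_k+i\sigma_k$ with $|t_k|\to\infty$ and $e^{it_kR_{g_k}}\to r_g$ in $L_2$. Taking moduli shows that $\sigma_k$ is bounded. Along a subsequence we therefore have $\sigma_k\to\sigma$, $|\xi_k|\to\infty$, and

$$
r_g=e^{-\sigma R_g},\qquad e^{i\xi_kR_{g_k}}\to1\ \text{ in }L_2 .
$$

If $R_g$ is nonconstant, one of its partial derivatives is bounded away from zero on a ball. For a smooth probability density $\omega$ supported in that ball, integration by parts gives $\int\omega e^{i\xi_kR_{g_k}}\to0$, a contradiction. So $R_g$ is constant, and then so is $r_g$. This contradicts (C1).

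Under (C2), $\|\Phi_h^\pm(t)\|$ is bounded below for $|t|\le t_*$ and $h$ near $g$, by continuity. Together with part 2, this proves sufficiency and local uniformity in part 3. Necessity of (C2) is immediate. If (C1) fails, the leading terms in (10) vanish at $t_k=(2\pi k-i\log r_g)/R_g$, so $\Delta=0$. ∎

**Proof of Proposition 3.1.** Only density remains to be shown. Adding $\tau z_1u$ to $g$ makes $R_g$ nonconstant for all but at most one $\tau$, so we may assume (C1). By Lemma A.1(2), a function near $g$ can then violate (C2) only at points with $|t|\le t_*$.

Fix $z^0\ne z^1$. Let $t_1,\dots,t_k$ be the zeros of $\Phi_g(z^0,\cdot)$ in that disc; none of them is $0$. A real vector space is not a finite union of proper subspaces, so some smooth real $\psi$ satisfies

$$
\int_0^1\psi(u)e^{it_jg(z^1,u)}f(z^1,u)\,du\ne0\quad\text{for all }j.
$$

Take a smooth $\omega$ with $\omega(z^0)=0$ and $\omega(z^1)=1$, and put $h=g+\tau\omega(z)\psi(u)$. Then $\Phi_h(z^0,\cdot)=\Phi_g(z^0,\cdot)$, while each map $\tau\mapsto\Phi_h(z^1,t_j)$ has a nonzero derivative at $0$. Hence $h$ satisfies (C1) and (C2) for all small $\tau\ne0$. ∎

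**Lemma A.2.** *Let $g$ and $h$ be regular, and let $g$ satisfy (C1) and (C2). If $\Phi_h(t)\in\mathbb C\Phi_g(t)$ for all $t$ in a real interval, then $h-g$ is constant.*

**Proof.** By continuity in $z$ and analytic continuation in $t$,

$$
\Phi_h(z,t)\Phi_g(z',t)=\Phi_h(z',t)\Phi_g(z,t)\qquad(z,z'\in\mathcal Z,\ t\in\mathbb C). \tag{11}
$$

By (C2), it follows that $\Phi_h=\lambda\Phi_g$ for an entire function $\lambda(t)$. From (10), as $\sigma\to+\infty$,

$$
\lambda(i\sigma)\sim\frac{p_h(z,0)}{p_g(z,0)}\,e^{-\sigma\{\alpha_h(z)-\alpha_g(z)\}}\quad\text{for every }z .
$$

Thus $\alpha_h-\alpha_g$ equals a constant $c_+$, and $p_h(\cdot,0)/p_g(\cdot,0)$ is constant. Letting $\sigma\to-\infty$ shows that $\beta_h-\beta_g$ equals a constant $c_-$, and that $p_h(\cdot,1)/p_g(\cdot,1)$ is constant. So $h$ also satisfies (C1).

By Lemma A.1, the ratio

$$
|\lambda(t)e^{-itc_\pm}|=\|\Phi_h^\pm(t)\|/\|\Phi_g^\pm(t)\|
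$$

lies between two positive constants for large $|t|$ in $\mathbb C_\pm$. Hence $\lambda$ has exponential type and finitely many zeros. By Hadamard's theorem it is a polynomial times an exponential. On the real line, $|\lambda|$ is bounded above and below for large $|t|$, and $\lambda(0)=1$. Therefore $\lambda(t)=e^{ict}$ with $c$ real.

It follows that $h(z,U)$ and $g(z,U)+c$ have the same law given $Z=z$. Both functions are continuous and increasing in $u$, so they are equal. ∎

**Proof of Theorem 3.1.** 1) Suppose a regular $h$ and an error with characteristic function $\nu_1$ give the same law of $(Y,W)$. By (3) and Assumption 2, $\nu\Phi_g=\nu_1\Phi_h$. Since $\nu_1\ne0$ near $0$, Lemma A.2 shows that $h-g$ is constant. The constant is zero because $Eh(X)=EY=Eg(X)$.

2) Suppose $\Phi_g(t_0)=0$. Let $k(y)=\operatorname{Re}(e^{-it_0y})\mathbf 1\{y>0\}$, and let $v=k*A_g'$, the convolution being in $y$. Explicitly,

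$$
v(z,y)=\operatorname{Re}\Big\{e^{-it_0y}\int_0^1\mathbf 1\{g\le y\}e^{it_0g}f\,du\Big\}.
$$

This function is $C^2$ on $\Omega_g$ and vanishes for $y\le\alpha_g$ and for $y\ge\beta_g$. It is not identically zero, since its right derivative at $y=\alpha_g$ is $p_g(z,0)$.

For small $\tau\ne0$, define $h(z,u)\in[\alpha_g(z),\beta_g(z)]$ by

$$
(A_g+\tau v)(z,h(z,u))=\int_0^uf(z,u')\,du'.
$$

Then $h$ is regular and $A_h=A_g+\tau v$. Since $h\ne g$ and $\alpha_h=\alpha_g$, the difference $h-g$ is nonconstant. For large $\operatorname{Im}t$ we have $\Phi_h=(1-i\tau t\,\tilde k(t))\Phi_g$, so (11) holds.

Fix $z^0$, and let $U_0$ be independent of $(X,W)$ with the law of $U$ given $Z=z^0$. By (11), the variables $g(X)+h(z^0,U_0)$ and $h(X)+g(z^0,U_0)$ have the same law given $Z$. By Assumption 2(1), they have the same joint law with $W$. After the two errors are centred, $g$ is observationally equivalent to $h$ plus a constant.

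3) Let $\psi$ be smooth with compact support in the interior of $\mathcal X$. Consider the vector field with $z_q$-component $-\partial_u\psi/f$, with $u$-component $\partial_{z_q}\psi/f$, and with all other components zero. Its flow $\Theta_\tau$ is $C^2$, preserves the law of $X$, and fixes $z_1,\dots,z_{q-1}$. Thus $g\circ\Theta_\tau$ gives the same law of $(Y,W)$ with the same error, and it is regular for small $\tau$. Choose $\psi$ so that $\partial_u\psi=0$ and $\partial_{z_q}\psi=1$ at some point. Then $g\circ\Theta_\tau\ne g$ for small $\tau\ne0$. ∎

### Proof of Theorem 3.2

In this part, Assumptions 1, 3 and 4 hold with $\rho\le1$. Constants depend only on $(q,s,a,L)$.

We use the corona theorem for countably many functions [17] [18]. It states that if $F_1,F_2,\dots$ are analytic in a disc and $0<c\le\sum_j|F_j|^2\le C$ there, then there are analytic $G_j$ with $\sum_jG_jF_j=1$ and $\sum_j|G_j|^2\le C'$. The constant $C'$ depends only on $c$ and $C$. By conformal invariance, the same holds in a half-plane.

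**Lemma A.3.** *If $v\in L_2(\mathcal Z\times\mathbb R)$ vanishes outside $\Omega_g$, then*

$$
\|v\|^2\le C\Big\{\int t^2\operatorname{dist}(\tilde v(t),\Phi_g(t))^2\,\mu(dt)+\Big|\iint v\Big|^2\Big\}.
$$

**Proof.** For real $t$, write $\tilde v(t)=\eta(t)\Phi_g(t)+\xi(t)$ with $\xi(t)\perp\Phi_g(t)$, and set $\Xi^2=\int\|\xi(t)\|^2dt$.

The functions $F_\pm(t)=(t\pm i)\Phi_g^\pm(t)$ are analytic, and $c\le\|F_\pm\|\le C$ on $\mathbb C_\pm$. Expand them in a real orthonormal basis of $L_2(\mathcal Z)$ and apply the corona theorem. We obtain analytic $L_2(\mathcal Z)$-valued functions $G_\pm$ in the open half-planes, with $\|G_\pm\|\le C$ and $\int_{\mathcal Z}G_\pm F_\pm\,dz=1$. They have boundary values almost everywhere. Define

$$
\eta_+(t)=(t+i)\int_{\mathcal Z}G_+e^{-it\alpha_g}\tilde v\,dz,\qquad
\eta_-(t)=(t-i)\int_{\mathcal Z}G_-e^{-it\beta_g}\tilde v\,dz .
$$

The function $e^{-it\alpha_g}\tilde v$ is the Fourier transform of a function supported on $y\ge0$. Likewise, $e^{-it\beta_g}\tilde v$ comes from a function supported on $y\le0$. Hence $\eta_\pm/(t\pm i)$ belongs to the Hardy space $H^2$ of the corresponding half-plane.

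The functions $\{(t-i)/(t+i)\}^k$, $k\in\mathbb Z$, form an orthogonal basis of $L_2(\mu)$. The Hardy space property says that $\eta_+$ has only components with $k\ge0$, and $\eta_-$ has only components with $k\le0$.

On the real line, $|\eta_\pm-\eta|\le C|t\pm i|\,\|\xi(t)\|$, so $\|\eta_\pm-\eta\|_{L_2(\mu)}\le C\Xi$. Comparison with $\eta_+$ bounds the components of $\eta$ with $k<0$, and comparison with $\eta_-$ bounds those with $k>0$. Thus there is a constant $\eta_0$ with

$$
\|\eta-\eta_0\|_{L_2(\mu)}\le C\Xi .
$$

Since $\|\Phi_g(t)\|^2\le C/(1+t^2)$, Plancherel's identity gives $\|v-\eta_0A_g'\|\le C\Xi$. The function $A_g'$ is bounded and has integral one, and $\Omega_g$ has bounded measure. So $|\eta_0|\le|\iint v|+C\Xi$, and

$$
\|v\|^2\le C\Big(\Xi^2+\Big|\iint v\Big|^2\Big).
$$

Finally, $\|\xi(t)\|\le\|\tilde v(t)\|\le C\|v\|$. For a small constant $\tau$, the contribution of $|t|\le\tau$ to $\Xi^2$ can therefore be absorbed on the left. For $|t|>\tau$ we have $dt\le Ct^2\mu(dt)$. ∎

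For $h\in\mathcal G$, put $\theta=h-g$ and $\Gamma=A_h-A_g$, so that

$$
\Phi_h(t)-\Phi_g(t)=-it\,\tilde\Gamma(t). \tag{12}
$$

Define $v$ on $\Omega_g$ by $v(z,g(z,u))=-p_g(z,u)\theta(z,u)$, and set $v=0$ elsewhere. Let

$$
\mathcal E_H(\Gamma)=\int_{|t|>H}\|\tilde\Gamma(t)\|^2dt+\int\|(I-\Pi_H)\tilde\Gamma(t)\|^2dt .
$$

Since $\mathcal G$ is compact in $C^2$, we have $\|\theta\|_{C^1}\to0$ uniformly as $\|\theta\|\to0$.

**Lemma A.4.** *For $h\in\mathcal G$ and $H\ge1$:*

1. *$\|v\|\asymp\|\theta\|$, $\iint v=-E\theta(X)$ and $\|\Gamma-v\|^2\le C\|\theta\|_{C^1}\|\theta\|^2$. In particular, $\|\Gamma\|\le C\|\theta\|$.*
2. *For every $\kappa>0$, $\mathcal E_H(\Gamma)\le\kappa\|\theta\|^2+C_\kappa H^{-2s}$.*
3. *For real $t$, $\|(I-\Pi_H)\Phi_g(t)\|^2\le C/\{H(1+|t|)\}$.*

**Proof.** 1) The first two claims follow from the substitution $y=g(z,u)$. For the third, fix $z$, suppress it from the notation, and put $\gamma=\|\theta\|_{C^1}$.

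Suppose $y=g(u)=h(u')$. Then $\Gamma(y)=\int_u^{u'}f$ and $h(u')-h(u)=-\theta(u)$. Hence $|u'-u|\le L|\theta(u)|$, and the mean value theorem gives $|\Gamma(y)-v(y)|\le C\gamma|\theta(u)|$.

Any other $y$ at which $\Gamma$ or $v$ is nonzero lies between $\alpha_g$ and $\alpha_h$, or between $\beta_g$ and $\beta_h$. Put $\bar\theta=\sup_u|\theta(u)|$. These $y$ have total length at most $2\bar\theta$, and $|\Gamma|+|v|\le C\bar\theta$ there. Also, $|\theta|\ge\bar\theta/2$ on an interval of length at least $\bar\theta/(2\gamma)$, so $\bar\theta^3\le8\gamma\int\theta^2du$. Integrating over $z$ proves the claim.

2) and 3) Let $\Omega$ be one of $\Omega_g$, $\mathcal Z\times[-L,L]$ and $\mathcal Z$. Let $\psi$ be a real function in the Sobolev space $H^1(\Omega)$, extended by zero in $y$ and periodically in $z$. By the trace inequality, the total variation of $\psi|\psi|$ over one period is at most $C\|\psi\|\,\|\psi\|_{H^1(\Omega)}$. The constant is uniform because $\Omega_g$ is a uniformly bi-Lipschitz image of a cube.

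We have $(x-x')^2\le2\big|x|x|-x'|x'|\big|$. So a translation by $\tau$ along any axis changes $\psi$ by at most $C\tau\|\psi\|\,\|\psi\|_{H^1(\Omega)}$ in squared norm. Averaging over $0<\tau<1/H$ and using Parseval's identity, we find that the energy of $\psi$ at frequencies above $H$ is at most

$$
CH^{-1}\|\psi\|\,\|\psi\|_{H^1(\Omega)}. \tag{13}
$$

Integration by parts in $u$ shows that $\nabla_z\Phi_g(z,t)$ is bounded for real $t$. Part 3 follows by applying (13) to the real and imaginary parts of $\Phi_g(t)$.

Sobolev interpolation gives $\|v\|_{H^1(\Omega_g)}\le C\|\theta\|_{H^1}\le C\|\theta\|^{1-1/s}$. By (13) and part 1, there is $c_\kappa>0$ such that $\|\theta\|\le c_\kappa$ implies

$$
\mathcal E_H(\Gamma)\le\tfrac\kappa2\|\theta\|^2+C_\kappa H^{-1}\|\theta\|^{2-1/s}.
$$

If $\|\theta\|>c_\kappa$, the same inequality follows by applying (13) directly to $\Gamma$, which is uniformly bounded and Lipschitz. Young's inequality now gives part 2. ∎

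**Lemma A.5.** *Let $D(t)=\operatorname{dist}(\Phi_h(t),\Phi_g(t))$. For all $h\in\mathcal G$,*

$$
\|\theta\|^2\le C\Big\{\int D^2\,d\mu+(E\theta(X))^2\Big\}.
$$

**Proof.** By (12), $D(t)=|t|\operatorname{dist}(\tilde\Gamma(t),\Phi_g(t))$. Lemmas A.3 and A.4(1) give the inequality with an extra term $C\|\theta\|_{C^1}\|\theta\|^2$ on the right. This term can be absorbed when $\|\theta\|\le c$, for a small constant $c$.

Now consider the closure in $C^2\times C^2\times C^1$ of the admissible triples $(g,h,f)$ with $\|\theta\|\ge c$. It is compact. The bound $\Delta\ge1/L$ persists on it, because each $\|\Phi_g^\pm(t)\|$ is continuous in $(g,f)$. The expression in braces is continuous on this set by dominated convergence, and it is positive by Lemmas A.1(3) and A.2. It is therefore bounded away from zero, while $\|\theta\|\le2L$. ∎

We next pass to quantities that can be estimated. Put $\mathbf g_t=\Pi_MTe^{itg}$ and $\mathbf h_t=\Pi_MTe^{ith}$. Let $D_M(t)$ be the distance from $\mathbf h_t$ to $\mathbb C\mathbf g_t$ in the norm $\|\cdot\|_a$.

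**Lemma A.6.** *There are $\kappa,\rho_0\in(0,1]$ with the following property. Let $\rho\le\rho_0$, $h\in\mathcal G$, $M\ge1$ and $B_M=\{t\in\mathbb R:1+|t|\le\kappa M\}$. Then $\mathbf g_t\ne0$ and $\|\mathbf h_t\|_a\le C\|\mathbf g_t\|_a$ on $B_M$, and*

$$
\|\theta\|^2\le C\Big\{\int_{B_M}D_M^2\,d\mu+(E\theta(X))^2+M^{-2s}\Big\}. \tag{14}
$$

**Proof.** Until $\kappa$ is fixed at the end, constants without a subscript do not depend on it.

Let $J_u\varphi(z)=\int_0^u\varphi(z,u')f(z,u')\,du'$ and $J=J_1$. We have $T\varphi=\int_0^1K_u[(\varphi f)(\cdot,u)]\,du$. Integration by parts in $u$ and Assumption 4(2) give

$$
\|T\varphi-KJ\varphi\|_a\le\rho\int_0^1\|J_u\varphi\|\,du. \tag{15}
$$

As in Lemma A.1(1), $\|J_ue^{ith}\|\le C/(1+|t|)$. Hence

$$
\|Te^{ith}\|_a\le C/(1+|t|)\qquad(h\in\mathcal G). \tag{16}
$$

Let $\psi\in L_2(\mathcal Z)$ and $1\le M'\le M$. Split $\psi$ at frequency $M'$ in the term $(I-\Pi_M)K\psi$. Assumption 4(1) then yields

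$$
\|\psi\|\le L\|K\psi\|_a\le L\|\Pi_MK\psi\|_a+C(M'/M)^{1/4}\|\psi\|+L^2\|(I-\Pi_{M'})\psi\|.
$$

Take $M'=c_0M$, with $c_0$ small enough to absorb the middle term. Require $\kappa\le c_0$, so that $M'\ge1$ whenever $B_M$ is nonempty. Combining this with (15), we obtain

$$
\|J\varphi\|\le C\Big\{\|\Pi_MT\varphi\|_a+\|(I-\Pi_{M'})J\varphi\|+\rho\int_0^1\|J_u\varphi\|\,du\Big\}. \tag{17}
$$

Let $t\in B_M$ and $\varphi=e^{itg}$. By Lemma A.4(3), the last two terms in (17) total at most $C(\sqrt\kappa+\rho)/(1+|t|)$. The left side is at least $1/\{L(1+|t|)\}$. For small $\kappa$ and $\rho$, this gives $\|\mathbf g_t\|_a\ge c/(1+|t|)$. Together with (16), it proves the first assertions.

Now put $\psi_t=e^{ith}-e^{itg}$ and

$$
S(t)=\|J\psi_t\|+\int_0^1\|J_u\psi_t\|\,du .
$$

We have $J_u\psi_t=-it\,\tilde\Gamma_u(t)$, where $\Gamma_u(\cdot,y)=J_u(\mathbf 1\{h\le y\}-\mathbf 1\{g\le y\})$. By monotonicity, the difference of indicators has constant sign for fixed $(z,y)$. Hence $|\Gamma_u|\le|\Gamma|$, and Plancherel's identity gives $\int S^2d\mu\le C\|\theta\|^2$.

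For $t\in B_M$, let $\lambda\mathbf g_t$ be the orthogonal projection of $\Pi_MT\psi_t$ on $\mathbb C\mathbf g_t$ for the norm $\|\cdot\|_a$. Then

$$
D_M(t)=\|\Pi_MT(\psi_t-\lambda e^{itg})\|_a .
$$

By (15) and the lower bound for $\|\mathbf g_t\|_a$, we also have $|\lambda|\le C(1+|t|)S(t)$. Applying (17) to $\psi_t-\lambda e^{itg}$ gives

$$
D(t)\le C\big\{D_M(t)+\|(I-\Pi_{M'})J\psi_t\|+(\sqrt\kappa+\rho)S(t)\big\}.
$$

For $t\notin B_M$, we use $D(t)\le\|J\psi_t\|$. If $M\ge2/\kappa$, integration and Lemma A.4(2) give

$$
\begin{aligned}
\int D^2d\mu&\le C\int_{B_M}D_M^2\,d\mu+C\,\mathcal E_{\kappa M/2}(\Gamma)+C(\kappa+\rho^2)\|\theta\|^2\\
&\le C\int_{B_M}D_M^2\,d\mu+C(\kappa+\rho^2)\|\theta\|^2+C_\kappa M^{-2s}.
\end{aligned}
$$

Insert this in Lemma A.5, and fix $\kappa$ and $\rho_0$ small enough to absorb the middle term. This proves (14) for $M\ge2/\kappa$. For smaller $M$, it holds because $\|\theta\|\le2L$. ∎

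It remains to bound the sampling errors. With the maximum taken as in (6), define

$$
S_1=\max_{H,M}\frac{N}{2HM^q}\int_{-H}^H\|\Pi_M(\hat m(t)-m(t))\|^2dt .
$$

Define $S_2$ in the same way, with $n$ and $(\hat T-T)e^{itg}$ in place of $N$ and $\hat m(t)-m(t)$.

**Lemma A.7.** *We have $ES_1+ES_2\le C$. Moreover,*

$$
E\sup_{h\in\mathcal G}\int\|\Pi_M(\hat T-T)e^{ith}\|^2d\mu\le\frac{CM^q}n,\qquad
E\sup_{h\in\mathcal G}\Big|\frac1n\sum_jh(X_j)-Eh(X)\Big|^2\le\frac Cn .
$$

**Proof.** Fix $(H,M)$. Regard $\zeta_k=(e^{itY_k}\overline{\phi_l(W_k)})_{t,l}$ as a vector in the Hilbert space with squared norm

$$
\frac1{2HM^q}\int_{-H}^H\sum_{|l|_\infty\le M}|\cdot|^2\,dt .
$$

The corresponding term of $S_1$ is $N^{-1}\sum_{j,k}\langle\zeta_j-E\zeta_j,\zeta_k-E\zeta_k\rangle$. Its diagonal part is at most $4\cdot3^q$. Its off-diagonal part is a degenerate $U$-statistic, with second moment at most

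$$
2E|\langle\zeta_1,\zeta_2\rangle|^2\le2M^{-2q}E\Big|\sum_{|l|_\infty\le M}\phi_l(W_1-W_2)\Big|^2\le CM^{-q}.
$$

For the last step, (16) gives $\|T1\|\le C$. So $W\bmod1$ has a square integrable density, and $W_1-W_2\bmod1$ has a density bounded by $C$. The bounds $CM^{-q}$ are summable over dyadic pairs $H\le M$, which proves $ES_1\le C$. The proof for $S_2$ is the same.

The class $\mathcal G$ has a $\delta$-net in the supremum norm with logarithmic size at most $C\delta^{-d/s}$ [21, Theorem 2.7.1]. Also, $P(|h(X)-y|\le\delta)\le C\delta$ for $h\in\mathcal G$. Fix $y$ and $l$. It follows that the real and imaginary parts of $\mathbf 1\{h(X)\le y\}\overline{\phi_l(W)}$, $h\in\mathcal G$, have $L_2(P)$ bracketing entropy at most $C\delta^{-2d/s}$.

Since $s>d$, the square root of this entropy is integrable at zero. For a uniformly bounded class, the second moment of the supremum of the empirical process is bounded in terms of that integral [21, Theorems 2.14.2 and 2.14.5]. Thus

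$$
E\sup_{h\in\mathcal G}\big|((\hat T-T)\mathbf 1\{h\le y\})_l\big|^2\le C/n\qquad\text{uniformly in }y\text{ and }l.
$$

The two remaining claims follow from Plancherel's identity and the representations

$$
e^{ith}=e^{itL}-it\int_{-L}^Le^{ity}\mathbf 1\{h\le y\}\,dy,\qquad h=L-\int_{-L}^L\mathbf 1\{h\le y\}\,dy.\qquad∎
$$

**Proof of Theorem 3.2.** Take $h=g$ and $\lambda=\nu(t)$ in (5). By (4) and the Cauchy–Schwarz inequality, the first term of $Q(g)$ is at most $S_1+S_2$. The second term has bounded expectation. Hence

$$
EQ(\hat g)\le EQ(g)\le C. \tag{18}
$$

Fix a power of two $M\le N\wedge n$ with $V(M)<\infty$. For other $M$ the bound is trivial, since $V\ge1$. Let $h=\hat g$ and $t\in B_M$. For $\lambda\in\mathbb C$, let $Q_\lambda$ denote the expression in (5) before the infimum is taken. Then

$$
\|\nu(t)\mathbf g_t-\lambda\mathbf h_t\|_a\le CM^a(\xi_1+|\lambda|\xi_2),
$$

where

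$$
\xi_1=\Big(\frac{M^qQ_\lambda}N\Big)^{1/2}+\|\Pi_M(\hat m(t)-m(t))\|,\qquad
\xi_2=\Big(\frac{M^qQ_\lambda}n\Big)^{1/2}+\|\Pi_M(\hat T-T)e^{ith}\|.
$$

If $\mathbf h_t\ne0$, the sine of the angle between the lines $\mathbb C\mathbf g_t$ and $\mathbb C\mathbf h_t$ is $D_M(t)/\|\mathbf h_t\|_a$. Using $\|\mathbf h_t\|_a\le C\|\mathbf g_t\|_a$, we get

$$
\|\nu(t)\mathbf g_t-\lambda\mathbf h_t\|_a\ge D_M(t)\max\{c|\nu(t)|,|\lambda|\}.
$$

This also holds when $\mathbf h_t=0$. Consequently,

$$
D_M(t)\le CM^a\big(\xi_1/|\nu(t)|+\xi_2\big).
$$

Taking the infimum over $\lambda$ replaces $Q_\lambda$ by $Q_M(t,\hat g)$. Square this inequality and integrate against $\mu$. Split the range into $|t|\le1$ and the blocks $H/2<|t|\le H$, on which $\mu(dt)\le4H^{-2}dt$. This gives

$$
\int_{B_M}D_M^2\,d\mu\le CM^{2a+q}\Big\{\frac{V(M)}N\big(Q(\hat g)+S_1\big)+\frac{Q(\hat g)}n\Big\}+CM^{2a}\sup_{h\in\mathcal G}\int\|\Pi_M(\hat T-T)e^{ith}\|^2d\mu .
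$$

Finally,

$$
\Big|\int(\hat g-g)f\Big|\le\Big(\frac{Q(\hat g)}{N\wedge n}\Big)^{1/2}+|\bar Y-EY|+\sup_{h\in\mathcal G}\Big|\frac1n\sum_jh(X_j)-Eh(X)\Big|.
$$

Insert the last two displays in (14) and take expectations. Lemma A.7 and (18) give (8). ∎

### Proofs of Theorem 3.3 and Corollary 3.1

**Proof of Theorem 3.3.** Constants may now depend on $b$ as well. Assumption 5 gives $V(M)\le CM^{2b-1}$. The upper bound follows from (8) on taking $M$ of order

$$
\min\{N^{1/(2s+2a+2b+q-1)},\,n^{1/(2s+2a+q)}\}.
$$

For the lower bound we use Assouad's lemma [22, Theorem 2.12] in the following form. Suppose models are indexed by $\omega\in\{0,1\}^k$, and $\|g_\omega-g_{\omega'}\|^2$ is at least $\delta$ times the Hamming distance. Suppose also that neighbouring models have Kullback–Leibler divergence at most $C$. Then the minimax risk is at least $ck\delta$.

*A common base model.* Let $f\equiv1$, and let $\varepsilon$ be the difference of two independent $\mathrm{Gamma}(b/2,1)$ variables. Then $\nu(t)=(1+t^2)^{-b/2}$, and the convolution formula shows that the density of $\varepsilon$ satisfies $f_\varepsilon(y)\ge ce^{-3|y|/2}$.

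Put $\ell(z)=z_1-\tfrac12$ and

$$
A_0(z,y)=y+\ell(z)\,y(1-y),\qquad0\le y\le1,
$$

and let $g_0(z,\cdot)$ be the inverse of $A_0(z,\cdot)$. Then $r_{g_0}=(1+\ell)/(1-\ell)$ is nonconstant. Moreover,

$$
\Phi_{g_0}(z,t)=\int_0^1e^{ity}dy+\ell(z)\int_0^1(1-2y)e^{ity}dy .
$$

The first integral vanishes only at nonzero multiples of $2\pi$, where the second equals $-2/(it)$. So (C1) and (C2) hold.

Suppose that $A-A_0$ vanishes at $y=0$ and $y=1$, and that its derivatives up to order $s$ are bounded by a small constant. The inverse of $A$ in $y$ then has bounded derivatives up to order $s$ and is $C^2$-close to $g_0$. By Lemma A.1(3), it satisfies Assumption 3 for large $L$. For two such functions, the $L_2$ distance between the inverses is comparable to the $L_2$ distance between the functions.

Choose a nonzero real $\psi\in C_c^\infty(0,1)$ whose first $k_0$ moments vanish, where $k_0>a+b+2$. For $|\operatorname{Im}\zeta|\le1$ we have $|\tilde\psi(\zeta)|\le C\min(|\zeta|^{k_0},|\zeta|^{-k_0})$. For an integer $M\ge1$, put

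$$
\psi_k(y)=\psi(My-k)\quad(0\le k<M),\qquad
\Psi_j(z)=\prod_{p=1}^q\psi_{j_p}(z_p)\quad(j\in\{0,\dots,M-1\}^q).
$$

Using $(1+|l|^2)^{-a}\le(1+l_1^2)^{-a}$ and the product structure, we get

$$
\|\Psi_j\|_{-a}^2\le CM^{1-q}\sum_{l_1\ne0}|l_1|^{-2a}M^{-2}|\tilde\psi(2\pi l_1/M)|^2\le CM^{-2a-q}. \tag{19}
$$

Finally, let $\delta_0$ be a random vector independent of $X$ with $E\phi_l(\delta_0)=(1+|l|^2)^{-a/2}$. For $a>0$ a gamma scale mixture of normal vectors has this property, and for $a=0$ we take $\delta_0=0$.

*The term in $N$.* Let $W=Z+\delta_0\bmod1$, which satisfies Assumption 4 with $\rho=0$. For a small constant $\tau$, let $g_\omega$ be the inverse in $y$ of

$$
A_\omega=A_0+\tau M^{-s}\sum_{j,k}\omega_{jk}\Psi_j(z)\psi_k(y),\qquad\omega_{jk}\in\{0,1\}.
$$

There are $M^{q+1}$ coordinates, and each contributes at least $cM^{-2s-q-1}$ to the squared distance. The validation law does not depend on $\omega$.

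The variable $W$ is uniform and $0\le g_\omega\le1$. So the density of $(W,Y)$ is at least $ce^{-3|y|/2}$. For neighbouring $\omega$, the densities differ by

$$
\pm\tau M^{-s}(K\Psi_j)(w)\,(f_\varepsilon*\psi_k')(y).
$$

Apply Plancherel's identity on the lines $\zeta=t\pm3i/4$, where $|\nu(\zeta)|\le C|\zeta|^{-b}$. This gives

$$
\int(f_\varepsilon*\psi_k')^2e^{3|y|/2}dy\le C\sum_\pm\int|\zeta|^{2-2b}M^{-2}|\tilde\psi(\zeta/M)|^2dt\le CM^{1-2b}.
$$

By (19), the $\chi^2$ divergence of one observation is at most $CM^{-(2s+2a+2b+q-1)}$. Take $M=\lceil N^{1/(2s+2a+2b+q-1)}\rceil$. Assouad's lemma gives the lower bound $cM^{-2s}$, which is the first term of (9).

*The term in $n$.* Consider the mechanism under which $W=Z+\delta_0\bmod1$ with probability $1/2$, and $W$ is otherwise an independent uniform vector. Denote its conditional law by $k^0(dw\mid z)$ and its operator by $K^0$. For every $\sigma$,

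$$
\tfrac12\|\varphi\|_\sigma\le\|K^0\varphi\|_{a+\sigma}\le\|\varphi\|_\sigma .
$$

Put $v_\omega=\tau M^{-s}\sum_j\omega_j\Psi_j$, which is orthogonal to $1$ and to $\ell$. Define

$$
A_\omega=y+(\ell+v_\omega)(z)\,y(1-y),\qquad
k^\omega(dw\mid z)=k^0(dw\mid z)-12\,\ell(z)\,(K^0v_\omega)(w)\,dw .
$$

For small $\tau$, $k^\omega$ is a probability kernel that dominates $dw/4$. Its operator is

$$
K^\omega\varphi=K^0\varphi-12\langle\varphi,\ell\rangle K^0v_\omega .
$$

Since $\|K^0v_\omega\|_{a+1/4}\le C\tau$, it satisfies Assumption 4 with $\rho=0$. Because $\int\ell=0$ and $\|\ell\|^2=1/12$, we have

$$
K^\omega1=K^01,\qquad K^\omega(\ell+v_\omega)=K^0\ell .
$$

Let $g_\omega$ be the inverse of $A_\omega$ in $y$. The density of $(W,g_\omega(X))$ is $K^\omega[1+(\ell+v_\omega)(1-2y)]$, which does not depend on $\omega$. The primary data therefore carry no information about $\omega$, whatever $N$ is.

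For neighbouring $\omega$, the $\chi^2$ divergence of one validation observation is at most

$$
CM^{-2s}\|\Psi_j\|_{-a}^2\le CM^{-2s-2a-q},
$$

by (19). There are $M^q$ coordinates, and each contributes at least $cM^{-2s-q}$ to the squared distance. Taking $M=\lceil n^{1/(2s+2a+q)}\rceil$ in Assouad's lemma gives the second term of (9). Both constructions use the same error law, and the first uses a fixed law of $(X,W)$. This completes the proof. ∎

**Proof of Corollary 3.1.** Split the sample into two parts of nearly equal size. In one part, discard the responses and attach an independent simulated uniform variable to each $Z$. This produces a validation sample with $n\asymp N$. Since $b>1/2$, the second term of (9) is then dominated by the first, which gives the upper bound. With $a=0$, the construction for the term in $N$ has $W=Z$ and $f\equiv1$, and it gives the lower bound. ∎
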